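# Principal component analysis of Gaussian hybrid functional and vector data without smoothness

Claude

*Autonomous unpublished manuscript*

**Abstract.** The theory of principal component analysis (PCA) for discretely observed curves relies on smoothness to combine measurements taken at different times. We show that much of the PCA of jointly Gaussian hybrid functional and vector data needs no smoothness. Each of $n$ subjects provides a vector and $m$ noisy measurements of a curve at independent random points of an arbitrary domain. The mean and covariance are unknown, bounded and measurable, and the leading eigenvalues are separated. When $m\ge\log^2n$, we estimate the vector loadings of the leading hybrid components at the optimal rate $n^{-1/2}$, without using the measurement times. If the vector part of a component is bounded away from zero, the same rate holds for its eigenvalue and, given the times, for any bounded linear functional of its functional part. Without that condition, the optimal rate for the eigenvalue is $n^{-1/2}$ for centered data and $n^{-1/4}$ for an unknown mean. As $n,m\to\infty$ in any manner, the minimax risk for the loadings is $\exp\{-(1+o(1))\min(m\log m,\tfrac12\log n)\}$. Thus $\log n/(2\log\log n)$ measurements per curve is the sharp threshold for a nearly parametric rate. If the two parts are only separately Gaussian, no estimator is uniformly consistent. The lower bounds are proved on the unit interval, for at least two vector variables and a sufficiently small separation constant.

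**KEYWORDS**

dimension reduction, functional data analysis, minimax rate, multiple data modalities, principal component analysis, sparse design

## 1 | INTRODUCTION

Functional data are never seen in full. Each subject contributes finitely many noisy measurements of a curve, often at times that no other subject shares. Functional principal component analysis usually assumes that the curves or their covariance are smooth, so that nearby measurements from different subjects can be pooled.

A large theory rests on this assumption. Yao et al [1] developed a smoothing approach for sparse designs. Hall et al [2] showed that a bounded number of measurements per curve then gives root-$n$ eigenvalues and a nonparametric rate for eigenfunctions. Li and Hsing [3], Zhou et al [4], and Yan and Yao [5] described the transition from sparse to dense designs. Belhakem et al [6] and Bourarach et al [7] obtained minimax rates on a common grid. The weakest smoothness requirement we know for root-$n$ eigenvalues is that of Chang and Hu [8], who assume a known mean and covariance smoothness of at least $1/4$.

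Building on Ramsay and Silverman [9] and Happ and Greven [10], Jang [11] introduced a PCA of hybrid functional and vector data (HFV-PCA). A regularized version has appeared recently [12]. Each hybrid principal component (PC) has a functional part and a vector part, and the latter tells the investigator which scalar variables the component involves. HFV-PCA is intended for sparse and irregular curves, but its convergence theory takes the functional scores to be inner products with the complete curves [11, condition R8].

The vector part raises a question that does not arise for eigenfunctions. It is unchanged when the time points are relabeled, so is smoothness needed to estimate it? One would expect so. It depends on the entire covariance surface, and under a continuous design no time point is observed twice. Existing spectral estimators that avoid smoothness, such as those of Kong and Valiant [13] and Khetan and Oh [14], multiply entries around cycles. They need the same coordinates to recur and cannot be used here.

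In this article we show that smoothness is not needed when the two parts are jointly Gaussian, and we determine how many measurements per curve replace it. Under bounded second moments, sub-Gaussian errors and separated leading eigenvalues, we prove the following.

1. With $m\ge\log^2n$ random measurements per curve, the vector loadings are estimable at rate $n^{-1/2}$. The constant does not depend on the domain or on the vector dimension, and the measurement times may be discarded.
2. At this sampling rate, an unknown rough mean slows the optimal rate for an eigenvalue from $n^{-1/2}$ to $n^{-1/4}$. A vector part bounded away from zero restores $n^{-1/2}$.
3. The rate $n^{-1/2+o(1)}$ is attainable for the loadings exactly when $m\ge(\tfrac12-o(1))\log n/\log\log n$. Below this threshold, the risk is $m^{-(1+o(1))m}$.
4. If each part is Gaussian but the pair is not, uniformly consistent estimation is impossible for any $m$.

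The lower bounds use the unit interval, at least two vector variables and a small separation constant. They hold even when the times are recorded and there is no noise. Our results do not contain those under smoothness, which allow bounded $m$ and non-Gaussian curves. They cover a class on which those results give no guarantee.

The core strategy is to work with the joint law of the vector and the squared norm of the hybrid object. Products of measurements within one subject estimate features of this law without pooling across times. The main difficulty is to invert the relation stably in the presence of infinitely many nuisance eigenvalues.

Several ingredients are borrowed. The transform of a Gaussian quadratic form is classical [15]. Products of conditionally independent measurements estimate latent moments, as in Tian et al [16], and a Poisson mixture of such products estimates an exponential, as in Beskos et al [17]. Test functions that vanish at nuisance atoms go back to Prony's method; Wu and Yang [18] use them for Gaussian mixtures, where the confounding of mean and variance behind our $n^{-1/4}$ rate also occurs. Our use of Blaschke products follows the theory of Müntz systems [19]. Signed cycles were used for lower bounds by Urschel et al [20].

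Section 2 presents the model, the stability theorem, the estimator and its rates. Section 3 gives the lower bounds, and Section 4 concludes. Proofs are in the Appendix.

## 2 | METHODS

### 2.1 | Review of HFV-PCA and the sampling model

Let $(\mathcal T,\nu)$ be a probability space with $L^2(\nu)$ separable. It needs no metric. It may be an interval, an image domain, or a disjoint union of domains representing multivariate functional data. Let $Y$ be a jointly measurable process on $\mathcal T$, and let $X\in\mathbb R^p$. The hybrid object $Z=(Y,X)$ belongs to $\mathcal H=L^2(\nu)\times\mathbb R^p$, with
$$\|Z\|^2=\int Y^2\,d\nu+|X|^2 .$$
Throughout, $|\cdot|$ is the Euclidean or Frobenius norm. A fixed weight between the two parts is absorbed by rescaling $X$.

Let $\mu=EZ$, and write the covariance operator as
$$\mathcal K=\sum_j\lambda_j\,\xi_j\otimes\xi_j,\qquad \lambda_1\ge\lambda_2\ge\dots\ge0 .$$
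The hybrid PCs are $\xi_j=(\psi_j,\theta_j)$. The *vector loading* $\lambda_j^{1/2}\theta_j$ is the covariance between $X$ and the $j$th standardized score. Since its sign is arbitrary, we estimate $\lambda_j\theta_j\theta_j^T$.

Linear functionals of $\psi_j$ can be treated at the same time. Fix $h:\mathcal T\to\mathbb R^q$ with $\int|h|^2d\nu\le1$, and define
$$A(f,v)=\Big(v,\int hf\,d\nu\Big),\qquad \Theta_j=\lambda_j(A\xi_j)(A\xi_j)^T .$$
The operator $A$ has norm at most one. When $h=0$, we identify $\Theta_j$ with $\lambda_j\theta_j\theta_j^T$.

For independent copies $Z_i=(Y_i,X_i)$, $i=1,\dots,n$, we observe $X_i$ and
$$U_{ik}=Y_i(T_{ik})+\epsilon_{ik},\qquad k=1,\dots,m .$$
The times $T_{ik}$ are needed only if $h\ne0$. Fix an integer $r\ge1$ and numbers $0<\gamma\le1$ and $\alpha\ge1$. We use the following conditions.

**R1.** $(Y,X)$ is jointly Gaussian, $E|X|^2\le1$, and $EY(t)^2\le1$ for all $t$.

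**R2.** The pairs $(T_{ik},\epsilon_{ik})$ are i.i.d. and independent of the $Z_i$. They satisfy $T\sim\nu$, $E(\epsilon\mid T)=0$ and $E(e^{\epsilon^2/4}\mid T)\le2$.

**R3.** $\lambda_j-\lambda_{j+1}\ge\gamma$ for $j=1,\dots,r$.

**R4.** $\lambda_j\le2j^{-\alpha}$ for all $j$.

The numerical bounds only fix the scale. R2 says that the inner product is taken with respect to the design distribution. It allows unknown, heteroscedastic and non-Gaussian errors. R3 is the usual separation condition. For $\alpha=1$, R4 follows from R1, and this is the case described in Section 1.

Let $\mathcal P$ be the class of models satisfying R1 to R4. Let $\mathcal P_0$ be the subclass with $\mu=0$, and $\mathcal P_1$ the subclass with $|\theta_r|\ge1/2$. Any smaller positive constant could replace $1/2$. The symbols $C$ and $c$ denote positive constants that depend only on $(r,\gamma,\alpha)$ and may change between occurrences.

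### 2.2 | Relationship between the hybrid PC decomposition and the squared hybrid norm

Put $s=E\epsilon^2$ and $Q=\|Z\|^2+s$. By Jensen's inequality $s\le3$, so $EQ\le5$. Define
$$\mathbf G(z)=(G,G_1,G_2,G_3)(z)=E\big[\big(1,\;Q,\;AZ,\;(AZ)(AZ)^T\big)e^{-zQ/2}\big].$$
Since $\lambda_1\le2$, this transform is analytic for $\operatorname{Re}z>-1/2$.

Let $\mu_j=\langle\mu,\xi_j\rangle$ and $s_0=s+\|\mu\|^2-\sum_j\mu_j^2$. For $z\ge0$, tilting the law of $Z$ by $e^{-zQ/2}$ leaves its coordinates independent and Gaussian, with means $\mu_j/(1+z\lambda_j)$ and variances $\lambda_j/(1+z\lambda_j)$. This gives the following identities, which extend by analytic continuation:
$$G(z)=e^{-zs_0/2}\prod_j(1+z\lambda_j)^{-1/2}\exp\Big\{-\frac{z\mu_j^2}{2(1+z\lambda_j)}\Big\},\tag{1}$$
$$S:=\frac{G_1}{G}=s_0+\sum_j\Big\{\frac{\lambda_j}{1+z\lambda_j}+\frac{\mu_j^2}{(1+z\lambda_j)^2}\Big\},\tag{2}$$
$$M:=\frac{G_2}{G}=A(I+z\mathcal K)^{-1}\mu,\qquad H:=\frac{G_3}{G}-MM^T=\sum_j\frac{\Theta_j}{1+z\lambda_j}.\tag{3}$$

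The eigenvalues and loadings are thus encoded in poles and residues. In (2), the mean contributes a double pole, which imitates a small change in $\lambda_j$. The function $H$ is free of the mean, and this is why a vector part helps.

The transform depends only on $\vartheta=(\mathcal K,\mu,A,s)$. Let $\Omega$ be the set of all such quadruples on $\ell^2$ that satisfy R3, R4 and
$$\operatorname{tr}\mathcal K+\|\mu\|^2\le2,\qquad\|A\|_{op}\le1,\qquad0\le s\le3 .$$
Let $\Omega_0$ be the subset with $\mu=0$. Every model in $\mathcal P$ is represented in $\Omega$, and every model in $\mathcal P_0$ is represented in $\Omega_0$.

For a function $\mathbf F$ with Taylor coefficients $\mathbf f_k$ at zero, define two discrepancies, indexed by an integer $J$ and a number $\eta>0$:
$$\|\mathbf F\|_{\rm I}=\max_{0\le k\le J}|\mathbf f_k|,\qquad \|\mathbf F\|_{\rm II}=\int_{\mathbb R}\Big|\mathbf F\Big(\frac1{\eta+\mathrm iy}\Big)\Big|\frac{dy}{1+y^2}.$$

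**Theorem 1.** *Let $\vartheta,\tilde\vartheta\in\Omega$ have transforms $\mathbf G,\tilde{\mathbf G}$. For a sufficiently large $C$, let $\delta$ be either of*
$$\begin{aligned}
&\text{(I)}&&\delta=C^J\|\mathbf G-\tilde{\mathbf G}\|_{\rm I}+(C/J)^{\alpha J},&&J\ge2\text{ even},\\
&\text{(II)}&&\delta=C\|\mathbf G-\tilde{\mathbf G}\|_{\rm II}+Ce^{-40/\eta},&&0<\eta\le1/4 .
\end{aligned}$$
*Then*
$$|\Theta_r-\tilde\Theta_r|+|\Theta_r|\,|\lambda_r-\tilde\lambda_r|+|\lambda_r-\tilde\lambda_r|^2\le\delta .$$
*If $\vartheta,\tilde\vartheta\in\Omega_0$, then also $|\lambda_r-\tilde\lambda_r|\le\delta$.*

Part (II) recovers poles on the negative axis from values in the right half-plane. Such continuation is normally ill-posed. It is stable here because the eigenvalues are summable, so all nuisance poles can be removed at bounded cost.

### 2.3 | Estimation

The estimator is constructed in three steps.

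1. For each subject, form
$$V_{ik}=|X_i|^2+U_{ik}^2,\qquad a_{ik}=(X_i,\,h(T_{ik})U_{ik}),\qquad \mathbf W_i=(1,\;V_{im},\;a_{im},\;a_{im}a_{i,m-1}^T).$$
Given $Z_i$, each $V_{ik}$ has mean $Q_i$ and each $a_{ik}$ has mean $AZ_i$.

2. Set $\hat{\mathbf G}(z)=n^{-1}\sum_i\mathbf W_i\Pi_i(z)$, with $\Pi_i$ chosen as follows.

   *Case I: $m<\log^2n$.* Let $J_n$ be the smallest positive even integer with $J_n^{\alpha J_n}\ge n^{1/2}$. Put $J=\min(J_n,2\lfloor m/2\rfloor-2)$ and
$$\Pi_i(z)=\sum_{k=0}^J\frac{(-z/2)^k}{k!}V_{i1}\cdots V_{ik}.$$

   *Case II: $m\ge\log^2n$.* Put $\kappa=\frac14\log^2n$, $\eta=40/\log n$, $\bar V_{ik}=\min(V_{ik},40\log n)$ and
$$\Pi_i(z)=\sum_{k=0}^{m-2}e^{-\kappa}\frac{\kappa^k}{k!}\prod_{l=1}^k\Big(1-\frac{z\bar V_{il}}{2\kappa}\Big).$$

3. Choose $\hat\vartheta\in\Omega$ whose transform minimizes the corresponding discrepancy from $\hat{\mathbf G}$, to within $1/n$. Report its $\hat\lambda_r$ and $\hat\Theta_r$. For data known to be centered, use $\Omega_0$ in place of $\Omega$.

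To make Step 3 measurable, take the first qualifying element of a fixed countable subset that is dense for the discrepancy. If $J<2$ or $\eta>1/4$, which happens only for bounded $m$ or $n$, return any fixed parameter.

### 2.4 | Asymptotic results

For $n\ge16$ and $m\ge1$, put
$$e_{n,m}=\begin{cases}(C/m)^{\alpha m}+n^{-1/2}\exp(C\log n/\log\log n),&m<\log^2n,\\[2pt] Cn^{-1/2},&m\ge\log^2n.\end{cases}$$

**Theorem 2.** *There is a constant $C=C(r,\gamma,\alpha)$ such that, for every model in $\mathcal P$,*
$$E|\hat\Theta_r-\Theta_r|+|\Theta_r|\,E|\hat\lambda_r-\lambda_r|+E|\hat\lambda_r-\lambda_r|^2\le e_{n,m}.$$
*For every model in $\mathcal P_0$, the estimator fitted over $\Omega_0$ satisfies $E|\hat\lambda_r-\lambda_r|\le e_{n,m}$.*

When the vector part is not small, the theorem gives all parts of the component.

**Corollary 1.** *For every model in $\mathcal P_1$, the fitted value $\hat v$ of $v=A\xi_r=(\theta_r,\int h\psi_r\,d\nu)$ satisfies*
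$$E|\hat\lambda_r-\lambda_r|+E\min_\pm|\hat v\pm v|\le Ce_{n,m}.$$
*Consequently, if the times are recorded, the projection of $\psi_r$ onto any given $q$-dimensional subspace of $L^2(\nu)$ can be estimated, up to sign, with expected error at most $Cq^{1/2}e_{n,m}$.*

The last statement concerns the projection of the true $\psi_r$. There is no bias from the part of the process that lies outside the subspace.

For $h=0$, Theorem 2 remains valid if each curve is composed with its own unknown $\nu$-preserving map, chosen independently of the times and errors. The proof is the same after conditioning on these maps as well. For example, under a uniform design the vector loadings of circularly shifted curves can be estimated without registration.

## 3 | MINIMAX OPTIMALITY

In this section $\mathcal T=[0,1]$, $\nu$ is Lebesgue measure, $p\ge2$ and $h=0$. For a class $\mathcal Q$, define
$$\mathcal R_\Theta(\mathcal Q)=\inf_{\hat\Theta}\sup_{\mathcal Q}E|\hat\Theta-\Theta_r|,\qquad \mathcal R_\lambda(\mathcal Q)=\inf_{\hat\lambda}\sup_{\mathcal Q}E|\hat\lambda-\lambda_r|.$$
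The estimators may use the measurement times. Let $\mathcal P_{\rm sep}$ be defined like $\mathcal P_0$, except that $Y$ and $X$ need only be separately Gaussian.

**Theorem 3.** *There is $\gamma_0=\gamma_0(r,\alpha)>0$ such that the following hold for $\gamma\le\gamma_0$ and all $n,m\ge1$. They remain true if the error law is any known law satisfying R2, including zero error.*

*(a) Both $\mathcal R_\Theta(\mathcal P_0\cap\mathcal P_1)$ and $\mathcal R_\lambda(\mathcal P_0\cap\mathcal P_1)$ are at least $c\{n^{-1/2}+(c/m)^{\alpha m}\}$.*

*(b) $\mathcal R_\lambda(\mathcal P)\ge cn^{-1/4}$.*

*(c) Both $\mathcal R_\Theta(\mathcal P_{\rm sep})$ and $\mathcal R_\lambda(\mathcal P_{\rm sep})$ are at least $c$.*

Theorems 2 and 3 and Corollary 1 immediately give the following.

**Corollary 2.** *Let $\gamma\le\gamma_0$, and let $\mathcal R$ be any of $\mathcal R_\Theta(\mathcal P)$, $\mathcal R_\lambda(\mathcal P_0)$ and $\mathcal R_\lambda(\mathcal P_1)$. As $n,m\to\infty$,*
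$$\log(1/\mathcal R)=(1+o(1))\min\big(\alpha m\log m,\ \tfrac12\log n\big).$$
*If $m\ge\log^2n$, then $\mathcal R\asymp n^{-1/2}$, whereas $\mathcal R_\lambda(\mathcal P)\asymp n^{-1/4}$.*

As $n\to\infty$, uniformly consistent estimation is therefore possible exactly when $m\to\infty$, however slowly. If $m\sim a\log n/\log\log n$ with $a>0$, then
$$\mathcal R=n^{-\min(\alpha a,\,1/2)+o(1)}.$$
The transition occurs at $a=1/(2\alpha)$, so its location is set by the decay of the eigenvalues.

## 4 | CONCLUSION

For jointly Gaussian hybrid data with separated leading eigenvalues and random measurement times, a polylogarithmic number of measurements per curve replaces smoothness in the estimation of vector loadings. The vector part also protects the eigenvalue against an unknown rough mean. Theorem 3(c) shows that the joint distributional assumption cannot be reduced to one on each part.

The results are theoretical. We give no efficient algorithm for the minimization in Step 3, and our constants are large and grow exponentially in $1/\gamma$. We do not estimate individual scores or the weight between the two parts. The threshold for the rate $n^{-1/2+o(1)}$ is sharp, but the smallest $m$ giving exactly $n^{-1/2}$ is located only between the orders $\log n/\log\log n$ and $\log^2n$.

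## APPENDIX: PROOFS

### A.1 | Proof of Theorem 1

Let $D$ be the discrepancy between $\mathbf G$ and $\tilde{\mathbf G}$ in the case at hand. In case II, put $J=2\lceil100/\eta\rceil$. We treat the two cases together, with the following notation.

| | Case I | Case II |
|---|---|---|
| $w(x)$ | $x$ | $x(1+x)^{-2}\,G\big(1/(x+2\eta)\big)$ |
| $b_u(x)$ | $x-u$ | $(x-u)/(x+u+2\eta)$ |
| $\Gamma$ | $C^J$ | $C$ |
| $\tau$ | $(C/J)^{\alpha J}$ | $Ce^{-40/\eta}$ |

Thus $\delta=\Gamma D+\tau$, and $\Gamma\delta$ has the same form as $\delta$ with a larger $C$. We enlarge $C$ finitely many times. The quantities to be bounded are at most $12$, so the theorem is trivial if $J<8/\gamma$ or if any $\delta$ below exceeds $\gamma^2/4$. We exclude these cases.

Call $f$ *admissible* if it is $w$ times at most $J-1$ factors $b_u$ with $u\in[0,2]$. Every such $f$ has $f(0)=0$. Define
$$\mathcal L(f)=\sum_j\{\lambda_jf(\lambda_j)+\mu_j^2\,(xf)'(\lambda_j)\},\qquad\mathcal M(f)=\sum_jf(\lambda_j)\Theta_j,$$
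and define $\tilde{\mathcal L},\tilde{\mathcal M}$ likewise for $\tilde\vartheta$.

**Step 1: admissible functions.** We show that every admissible $f$ satisfies
$$|\mathcal L(f)-\tilde{\mathcal L}(f)|+|\mathcal M(f)-\tilde{\mathcal M}(f)|\le\Gamma D.\tag{4}$$

On $\mathcal D=\{\operatorname{Re}z\ge0\}\cup\{|z|\le1/4\}$ we have $|1+z\lambda_j|\ge1/2$. By (2) and (3), the ratios $G_k/G$ and $\tilde G_k/\tilde G$ are bounded by $C$ there. Moreover,
$$\frac{G_k}{G}-\frac{\tilde G_k}{\tilde G}=\frac1G\Big\{(G_k-\tilde G_k)-\frac{\tilde G_k}{\tilde G}(G-\tilde G)\Big\},$$
and $MM^T-\tilde M\tilde M^T=(M-\tilde M)M^T+\tilde M(M-\tilde M)^T$. Hence
$$(S-\tilde S,\;H-\tilde H)=G^{-1}\Lambda(z)(\mathbf G-\tilde{\mathbf G}),\tag{5}$$
where $\Lambda(z)$ is a linear map, analytic in $z$, with norm at most $C$ on $\mathcal D$.

*Case I.* By (1), $1/G$ is bounded on $|z|\le1/4$. Cauchy's estimates bound the $k$th Taylor coefficient of $\Lambda/G$ by $C4^k$. The coefficients of (5) up to order $J$ are therefore at most $C^JD$. For $k\ge1$, the coefficient of $(-z)^k$ in $(S,H)$ is $(\mathcal L(x^k),\mathcal M(x^k))$. An admissible $f$ is a polynomial of degree at most $J$ without constant term, and the absolute values of its coefficients sum to at most $3^J$. This proves (4).

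*Case II.* The function $f$ is analytic for $\operatorname{Re}x>-2\eta$. On $\operatorname{Re}x\ge-\eta$ we have $|b_u(x)|\le1$ and $|G(1/(x+2\eta))|\le1$, so $f(x)=O(1/|x|)$ at infinity. Write $\zeta=\eta+\mathrm iy$ and $z=1/\zeta$. For $\lambda\ge0$, Cauchy's formula and differentiation under the integral give
$$f(\lambda)=\frac1{2\pi}\int\frac{f(-\zeta)}{\zeta}\frac{dy}{1+z\lambda},\qquad (xf)'(\lambda)=\frac1{2\pi}\int\frac{f(-\zeta)}{\zeta}\frac{dy}{(1+z\lambda)^2}.$$
On this line $|b_u(-\zeta)|=1$ and $2\eta-\zeta=\bar\zeta$. Since $G(\bar z)=\overline{G(z)}$,
$$\Big|\frac{f(-\zeta)}{\zeta}\Big|=\frac{|G(z)|}{|1-\zeta|^2}\le\frac{2|G(z)|}{1+y^2}.\tag{6}$$
We may therefore sum over $j$ under the integral. The constant $s_0$ in (2) contributes $s_0f(0)=0$, so
$$(\mathcal L(f),\mathcal M(f))=\frac1{2\pi}\int\frac{f(-\zeta)}{\zeta}\,(S,H)(z)\,dy .$$
The same formula holds for $\tilde\vartheta$, with the same $f$. On subtracting, the factor $|G|$ in (6) cancels the factor $1/G$ in (5). This proves (4).

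**Step 2: removing the other eigenvalues.** Merge the two eigenvalue sequences, with multiplicity, into $x_1\ge x_2\ge\cdots$. Then
$$\sum_ix_i\le4,\qquad x_i\le4/i,\qquad x_i\le2(2/i)^\alpha .$$
Fix $j\le r$ and *mark* the two entries $\lambda_j$ and $\tilde\lambda_j$. Both are at least $\gamma$, so their positions are at most $4/\gamma\le J/2$. For $\ell=1,2$, put
$$F_\ell=w\prod_{i\le J/\ell,\ i\text{ unmarked}}b_{x_i}^{\,\ell},\qquad b=b_{\tilde\lambda_j}.$$
The four functions $F_1$, $F_1b$, $F_2b^2$ and $F_2b^3$ are admissible. We claim that each of them satisfies, with its own $\ell$,
$$|f|+|f'|\le\tau\quad\text{on }[0,x_{J/\ell}].\tag{7}$$

In case I, $|b_{x_i}|\le x_i\le2(2/i)^\alpha$ on this interval. Marking and differentiation remove at most five factors from the full product over $i\le J/\ell$. Hence the left side of (7) is at most
$$C^JJ^{5\alpha+1}\{(J/\ell)!\}^{-\alpha\ell}\le(C/J)^{\alpha J}.$$

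In case II, on $[0,2]$ we have $|b_u|\le1$, $|b_u'|\le1/\eta$, $|w|\le1$ and $|w'|\le2$. The last bound uses $|zG'(z)|=E\{(zQ/2)e^{-zQ/2}\}\le1$ for $z>0$. On $[0,x_{J/\ell}]$,
$$|b_{x_i}|\le\frac{x_i}{x_i+2\eta}\le\frac12\qquad\text{for }2/\eta\le i\le J/\ell .$$
At least $98/\eta-3$ such factors remain after marking and differentiation. The left side of (7) is thus at most $C(J/\eta)2^{-98/\eta}\le Ce^{-40/\eta}$.

Each unmarked entry in position $i\le J/\ell$ is a zero of $f$ of order at least $\ell$. By (7), all later entries together contribute at most $C\tau$, because $\sum(\lambda_j+\mu_j^2)\le2$ and $\sum|\Theta_j|\le2$ for both parameters. Therefore:

> (*) Inequality (4) holds with only the two marked entries retained and with $\delta$ on the right. This applies to $\mathcal M$ for all four functions. It applies to $\mathcal L$ when $\ell=2$, and for all four functions when both means are zero.

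We also need bounds near the marked entries. Suppose that $x\in[\gamma,2]$ is at distance at least $\gamma/2$ from every unmarked entry. Then
$$1/\Gamma\le|F_\ell(x)|\le\Gamma,\qquad|F_\ell'(x)|\le\Gamma.\tag{8}$$
In case I, this holds because every factor has modulus between $\gamma/2$ and $2$. In case II, for each unmarked $u=x_i$,
$$1\le|b_u(x)|^{-1}\le1+4(u+\eta)/\gamma,\qquad|b_u'(x)|\le2(u+\eta)/\gamma^2 .$$
Also $\sum_{i\le J}(x_i+\eta)\le205$, and Jensen's inequality gives $w(x)\ge(\gamma/9)e^{-5/(2\gamma)}$. These bounds imply (8).

Finally, in both cases and for $u,x\in[\gamma,2]$,
$$c|x-u|\le|b_u(x)|\le2,\qquad b_u'(x)\ge c.\tag{9}$$

**Step 3: eigenvalues.** We prove by induction on $j\le r$ that $|\lambda_j-\tilde\lambda_j|^2\le\delta$. The induction hypothesis gives $|\lambda_i-\tilde\lambda_i|\le\gamma/2$ for $i<j$. By symmetry, assume in this step that $\lambda_j\ge\tilde\lambda_j$. By R3, $\lambda_j$ is then at distance at least $\gamma/2$ from every unmarked entry, so (8) applies at $\lambda_j$.

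Let $\Phi$ and $\Phi'$ be the values of $xF_2$ and its derivative at $\lambda_j$. Put $\beta=b(\lambda_j)$ and $\beta'=b'(\lambda_j)$. Then
$$\Phi\ge1/\Gamma,\qquad|\Phi'|\le\Gamma,\qquad0\le\beta\le2,\qquad\beta'\ge c .$$
For $k=2,3$, the function $F_2b^k$ has at least a double zero at $\tilde\lambda_j$. Hence (*) gives $|E_k|\le\delta$, where
$$E_k=(\Phi+\mu_j^2\Phi')\beta^k+k\mu_j^2\Phi\beta'\beta^{k-1}.$$
Since $E_3-\beta E_2=\mu_j^2\Phi\beta'\beta^2$, we obtain $\mu_j^2\beta^2\le\Gamma\delta$. The last term of $E_2$ is nonnegative, so
$$\Phi\beta^2\le E_2+|\Phi'|\mu_j^2\beta^2\le\Gamma\delta .$$
By (9), $|\lambda_j-\tilde\lambda_j|^2\le\Gamma\delta$. Enlarging $C$ completes the induction.

**Step 4: loadings.** Take $j=r$. By Step 3 and R3, the whole interval between $\lambda_r$ and $\tilde\lambda_r$ is at distance at least $\gamma/2$ from the unmarked entries. Thus (8) holds throughout it. Applying (*) for $\mathcal M$ to $F_1b$ and $F_1$ gives
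$$|F_1(\lambda_r)b(\lambda_r)|\,|\Theta_r|\le\delta,\qquad|F_1(\lambda_r)\Theta_r-F_1(\tilde\lambda_r)\tilde\Theta_r|\le\delta .$$
By (8) and (9), the first inequality yields $|\Theta_r||\lambda_r-\tilde\lambda_r|\le\Gamma\delta$. The second inequality and the mean value theorem then give
$$|F_1(\tilde\lambda_r)|\,|\Theta_r-\tilde\Theta_r|\le\delta+\Gamma|\Theta_r||\lambda_r-\tilde\lambda_r|\le\Gamma\delta,$$
so $|\Theta_r-\tilde\Theta_r|\le\Gamma\delta$.

If both means vanish, (*) for $\mathcal L$ and $F_1b$ gives $\lambda_r|F_1(\lambda_r)b(\lambda_r)|\le\delta$. Hence $|\lambda_r-\tilde\lambda_r|\le\Gamma\delta$. ∎

### A.2 | Proofs of Theorem 2 and Corollary 1

We drop the subject index. A Gaussian vector $N$ with $E|N|^2\le1$ satisfies $Ee^{|N|^2/4}\le e^{1/2}$, as one sees by diagonalizing its covariance. Since $V\le|X|^2+2Y(T)^2+2\epsilon^2$, convexity gives
$$Ee^{V/20}\le2,\qquad EV^k\le2\cdot20^kk!.\tag{10}$$

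Put $B=E(|a|^2\mid Z)$. Then $B\le|X|^2+\int|h|^2(Y^2+3)\,d\nu$, so $EB^4\le C$ by Minkowski's inequality. Consequently,
$$B_*:=E(|\mathbf W|^2\mid Z)=1+E(V^2\mid Z)+B+B^2\quad\text{satisfies}\quad EB_*^2\le C.$$
Given $Z$, the variables $\mathbf W,V_1,\dots,V_{m-2}$ are independent, and
$$E(\mathbf W\mid Z)=\big(1,Q,AZ,(AZ)(AZ)^T\big).$$

By Step 3 of the estimation scheme, the discrepancy between the fitted and true transforms is at most $2\|\hat{\mathbf G}-\mathbf G\|+1/n$. In view of Theorem 1, it suffices to bound $E\|\hat{\mathbf G}-\mathbf G\|$. Bounded values of $n$ or $m$ are covered by enlarging $C$.

*Case I.* The Taylor coefficients of $\hat{\mathbf G}$ up to order $J$ are unbiased for those of $\mathbf G$. By the Cauchy–Schwarz and Jensen inequalities and (10),
$$E(|\mathbf W|^2V_1^2\cdots V_k^2)=E\{B_*\,E(V^2\mid Z)^k\}\le C(EV^{4k})^{1/2}\le C^{k+1}(k!)^2 .$$
Hence $E\|\hat{\mathbf G}-\mathbf G\|_{\rm I}\le C^Jn^{-1/2}$, and
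$$E\delta\le C^Jn^{-1/2}+(C/J)^{\alpha J}.$$
If $J=J_n$, this is at most $C^{J_n}n^{-1/2}$, where $J_n=O(\log n/\log\log n)$. If $J<J_n$, then $n^{-1/2}<J^{-\alpha J}$ and $m-3\le J\le m$. The bound is then at most $(C/m)^{\alpha m}$.

*Case II.* Let $z=1/\zeta$ with $\operatorname{Re}\zeta=\eta$. For $0\le u\le2\eta$ we have $|1-zu|=|\zeta-u|/|\zeta|\le1$. Since $\bar V/(2\kappa)\le2\eta$, it follows that $|\Pi(z)|\le1$. Thus
$$E|\hat{\mathbf G}(z)-E\hat{\mathbf G}(z)|\le Cn^{-1/2}.$$

Put $\bar Q=E(\bar V\mid Z)$. Then
$$E\{\Pi(z)\mid Z\}=\sum_{k=0}^{m-2}e^{-\kappa}\frac{\kappa^k}{k!}\Big(1-\frac{z\bar Q}{2\kappa}\Big)^k .$$
The infinite sum equals $e^{-z\bar Q/2}$. Since $m-2\ge3\kappa$, the omitted terms have total modulus at most $P\{\mathrm{Poisson}(\kappa)\ge3\kappa\}\le e^{-\kappa}$.

Also $|e^{-z\bar Q/2}-e^{-zQ/2}|\le(Q-\bar Q)/(2\eta)$, and (10) gives
$$E(Q-\bar Q)^2\le E(V-40\log n)_+^2\le Cn^{-2}.$$
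The bias of $\hat{\mathbf G}(z)$ is therefore at most $C(e^{-\kappa}+n^{-1}\log n)$. Integrating over $y$ gives $E\|\hat{\mathbf G}-\mathbf G\|_{\rm II}\le Cn^{-1/2}$. Since $e^{-40/\eta}=1/n$, Theorem 2 follows.

For Corollary 1, note that $|\Theta_r|\ge\gamma/4$ on $\mathcal P_1$. This gives the eigenvalue bound. Since $vv^T=\Theta_r/\lambda_r$ and $\hat\lambda_r\ge\gamma$, we also have $E|\hat v\hat v^T-vv^T|\le Ce_{n,m}$. Now use
$$|\hat v\hat v^T-vv^T|^2\ge\tfrac12|\hat v-v|^2|\hat v+v|^2,\qquad\max_\pm|\hat v\pm v|\ge|v|\ge\tfrac12 .$$
For the last statement, take $h=q^{-1/2}(\phi_1,\dots,\phi_q)$, where the $\phi_l$ form an orthonormal basis of the subspace. ∎

### A.3 | Proof of Theorem 3

Errors with a known law can be added by the statistician, so it suffices to treat zero error. Call the data without the $T_{ik}$ the *time-free sample*. We use Le Cam's inequality: if two laws, or mixtures of laws, are at total variation distance $t$ and their targets are at distance $\Delta$, the maximal expected error is at least $\Delta(1-t)/2$.

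**Removing the times.** Consider two models in which $Y$ is constant on each cell of a partition of $[0,1]$ into equal intervals. Suppose that their targets differ by $\Delta$ and that their time-free samples are at total variation distance at most $1/2$. We show that the minimax risk is at least $\Delta/4$.

Refine the partition into $k$ equal cells. Replace $Y$ by $Y\circ\pi$, where $\pi$ is a uniformly random permutation of the cells, common to all subjects. This preserves $\lambda_r$, $\theta_r$ and all the classes considered.

Except with probability at most $(nm)^2/k$, the $nm$ times fall in distinct cells. Given such times, their images under $\pi$ are a sample of cells drawn without replacement. Its law is within $(nm)^2/k$ of that of an i.i.d. sample. Each mixture is therefore within $2(nm)^2/k$ of a law under which the times are independent of the time-free sample. Le Cam's inequality gives the claim as $k\to\infty$.

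**Reduction to the first component.** The examples below have
$$\lambda_1\le1,\qquad\lambda_1-\lambda_2\ge1/8,\qquad\lambda_j\le C_\alpha j^{-\alpha},$$
and satisfy the moment bounds in R1. For a small $c_0=c_0(r,\alpha)$, replace $X$ by $c_0X$, and place $\sqrt2c_0Y(2t)$ on $[0,1/2]$. On $r-1$ equal subintervals of $(1/2,1]$, place independent centered Gaussian constants that contribute the eigenvalues $2c_0^2,\dots,rc_0^2$. If $r=1$, put zero there.

The new models satisfy the moment bounds, R4, and R3 with $\gamma_0=c_0^2/8$. Their $r$th component has eigenvalue $c_0^2\lambda_1$ and vector part $\theta_1$. Their time-free samples can be generated from the original ones by a common randomization, which does not increase total variation. It therefore suffices to give examples for $r=1$.

**Part (a).** For the term $n^{-1/2}$, take $Y=0$ and $X=(W,0,\dots,0)$. Let $W$ be centered Gaussian with variance $1/2$ or $1/2+cn^{-1/2}$. For small $c$, the samples are within total variation distance $1/2$, and both targets differ by $cn^{-1/2}$.

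For the other term, put $L=m+3$ and $d=L^{-\alpha/2}\le1/2$. Divide $[0,1]$ into $L$ equal blocks. Let $\phi_l$ equal $\sqrt L$ on the first half of block $l$, $-\sqrt L$ on its second half, and zero elsewhere. Set
$$Y=d\sum_{l=1}^LW_l\phi_l .$$
Here $W_0,\dots,W_{L+1}$ are centered and jointly Gaussian, and $W_0,\dots,W_L$ have variance $1/2$. We use two constructions.

- *Cycle:* $W_{L+1}=W_0$ and $X=(W_0,0,\dots,0)$.
- *Path:* $W_{L+1}$ is a new variable of variance $1/4$, and $X=(W_0,W_{L+1},0,\dots,0)$.

In each construction, define models $+$ and $-$ by
$$\operatorname{Cov}(W_l,W_{l+1})=\tfrac18\quad(0\le l<L),\qquad\operatorname{Cov}(W_L,W_{L+1})=\pm\tfrac18 .$$
All other covariances between distinct variables are zero. These covariance matrices are diagonally dominant and hence valid.

The two models have identical time-free laws. To see this, condition on the blocks containing a subject's $m$ times. Some block $l_0$ is missed. Negating $W_{l_0},\dots,W_L$ changes only the covariances of the pairs $(l_0-1,l_0)$ and $(L,L+1)$. It thus carries model $+$ to model $-$ on all variables except the unobserved $W_{l_0}$, and it leaves $X$ unchanged. Each measurement has its own independent uniform sign, determined by the half of the block in which it falls. These signs absorb the negation.

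In the basis given by the $\phi_l$ and the coordinates of $X$, the covariance operator is the covariance matrix $\Sigma^\pm$ of $(W_0,dW_1,\dots,dW_L)$, with $W_{L+1}$ appended for the path. Its first diagonal entry and its absolute row sums give $1/2\le\lambda_1\le5/8$. Deleting the first row and column leaves a matrix $\Sigma_*$ of norm at most $5/16$, so $\lambda_2\le5/16$. The functional block has norm at most $L^{-\alpha}$. By interlacing, $\lambda_j\le L^{-\alpha}$ for $j\ge3$, and $\lambda_j=0$ for $j>L+2$. The required eigenvalue conditions follow.

Write the leading unit eigenvector as $(v_0,v_*)$. Then $(\lambda_1I-\Sigma_*)v_*=gv_0$, where $g$ is the rest of the first column and $|g|\le\sqrt2/16$. Hence $v_0^2\ge9/11$, and the models lie in $\mathcal P_0\cap\mathcal P_1$ after the reduction above.

In either construction, the product of the $L+1$ consecutive off-diagonal entries of $\Sigma^+$ is
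$$\varpi=8^{-(L+1)}L^{-\alpha L}\ge(c/m)^{\alpha m}.$$

For the cycle, only the two permutations that traverse the whole cycle contribute sign-dependent terms to the determinant. Thus
$$\det(xI-\Sigma^-)-\det(xI-\Sigma^+)=4\varpi .$$
At $x=\lambda_1^+$, this gives $\prod_{j\le L+1}|\lambda_1^+-\lambda_j^-|=4\varpi$. Every factor is at most one, so $|\lambda_1^+-\lambda_1^-|\ge4\varpi$.

For the path, $\Sigma^+$ has nonnegative entries, so its leading eigenvector can be taken nonnegative. The eigenvalue equation and $\lambda_1\le1$ give $v_{l+1}\ge\Sigma^+_{l+1,l}v_l$, whence $v_{L+1}\ge\varpi v_0$. The matrix $\Sigma^-$ is obtained by negating the last coordinate. The $(1,2)$ entry of $\Theta_1$ is therefore $\pm\lambda_1v_0v_{L+1}$, and the two targets differ by at least $9\varpi/11$. This proves (a).

**Part (b).** Let $\phi$ equal $1$ on $[0,1/2]$ and $-1$ elsewhere. Take $X=0$ and $Y=W\phi$, with
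$$W\sim N(0,1)\qquad\text{or}\qquad W\sim N(\rho,1-\rho^2),\qquad\rho^2\le1/2 .$$
The leading eigenvalues differ by $\rho^2$.

Multiplying $W$ by an independent uniform sign does not change the time-free law. We may therefore replace the second law by the equal mixture of $N(\pm\rho,1-\rho^2)$. By Mehler's formula, its density relative to $N(0,1)$ is
$$\sum_{k\text{ even}}\rho^k\,\mathrm{He}_k(1)\,\mathrm{He}_k(x)/k!,$$
where $\mathrm{He}_k$ are the probabilists' Hermite polynomials. Since $\mathrm{He}_2(1)=0$, the chi-squared divergence is at most
$$\sum_{k\ge4}\rho^{2k}\frac{\mathrm{He}_k(1)^2}{k!}\le16\rho^8\sum_{k\ge0}2^{-k}\frac{\mathrm{He}_k(1)^2}{k!}\le C\rho^8 .$$
Take $\rho^2=cn^{-1/4}$ with $c$ small. The time-free samples are then within total variation distance $1/2$, which proves (b).

**Part (c).** Let $W\sim N(0,1/2)$, let $\sigma$ be an independent uniform sign, and put $X=(W/2,0,\dots,0)$. Compare $Y=W\phi$ with $Y=\sigma W\phi$. In both models, each part is centered Gaussian.

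The time-free laws coincide, because the values $\phi(T_{ik})$ are independent uniform signs. The first model has $\lambda_1=5/8$ and $|\Theta_1|=1/8$. In the second, the two parts are uncorrelated, so $\lambda_1=1/2$, $\lambda_2=1/8$ and $\Theta_1=0$. Both targets differ by $1/8$, which proves (c). ∎
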